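# Convergence rates and minimal controller dimension for linear discrete-time fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a stabilizable linear discrete-time fractional-order system can be driven to the origin, and studies how many controller states a given speed requires. Rates are first measured on the state and the input together. A controller must recover at the same rate from disturbances, which may enter every state equation. A rank test on one polynomial matrix sorts the systems into three classes: those with a fastest power law, those that admit every power law but not $e^{-c\sqrt k}$, and those that admit exponential convergence. In the second class, the least dimension of a linear time-invariant controller with rate $k^{-1-\tau}$ is $\bar g\tau+O(1)$, for an explicit positive integer $\bar g$. If the input enters through integer-order differences, the same law holds among all continuous, possibly nonlinear and time-varying, controllers. For fully actuated networks with orders $a_i\in(0,1)$, the least dimension among all continuous controllers is found exactly. It equals $\sum_i\lceil\tau-a_i\rceil$, and half of this number, rounded up, if the rate is required of the state alone.

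## 1 Introduction

A fractional-order difference weighs the entire past of a signal, with weights that decrease only as a power of the elapsed time. A system governed by such differences, called a discrete-time fractional-order system (FOS), therefore forgets a perturbation slowly. This paper asks how much of this slowness feedback can remove, and how many controller states are needed to remove it.

FOSs serve as models of biological tissue, electrochemical devices, and neural activity (see [1,18] and their references). In these applications the speed of recovery matters as much as stability. For a controllable integer-order system in state-space form, speed costs no memory, since a static gain gives convergence in finitely many steps. A FOS behaves differently because every corrective action is itself remembered by the plant.

Several works describe the resulting slow convergence. Algebraic decay of stable linear systems is established in [13] for continuous time and in [3] for discrete time. The work [4] bounds the decay of nontrivial solutions of Caputo equations from below, and [12] shows that continuous-time FOSs cannot be brought to rest in finite time by any input. These results do not identify the best rate available to a designer.

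For discrete-time FOSs, controllers are commonly designed on a truncated model. Stability conditions for predictive control of this kind appear in [17], and steering over a finite horizon is treated in [18]. Alessandretti, Pequito, Pappas, and Aguiar [1] pose the problem of global convergence under disturbances with a finite-dimensional controller. They propose sufficient conditions, but give neither a rate of convergence nor a lower bound on the dimension. The recent work [16] bounds the number of states needed to approximate fractional memory in sequence prediction, where no feedback acts on the signal.

The present work makes the convergence problem of [1] quantitative, for stabilizable systems with a disturbance in every state equation. It has three contributions.

1. For state and input together, we characterize the attainable power laws, and the faster rates within a regular class. Every attainable power law is achieved by a finite-dimensional linear controller.
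2. When all power laws are attainable, we find the least dimension of a linear time-invariant controller up to an additive constant independent of the rate. If the input orders are integers, continuous nonlinear and time-varying controllers save at most a bounded number of states.
3. For networks with one non-integer order per node and dedicated inputs, we treat the rate of the state alone. The least dimension is found exactly for fully actuated networks with orders in $(0,1)$. For one node of order $a\in(0,1)$, the best power law with $N$ controller states is $k^{-1-a-2N}$.

Several ingredients are classical. Finite-dimensional stabilization by approximating a Bézout identity is standard [5], and our integrator chains use the low-gain idea of [6]. The threshold $e^{-\sqrt k}$ comes from quasi-analyticity, as in the work of Carleman (see [15]), Ingham [11], and Carleson [2]. Our lower bounds are a form of the internal model principle [9], whose consequences for the order of smooth nonlinear regulators are studied in [14]. Here there is no exosystem and the controller need not be differentiable. We use instead the Borsuk–Ulam theorem, as in [7], and the large-fibre argument described in [10].

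Section 2 presents the model and the two problems. Section 3 states the results, and Section 4 applies them to examples. The proofs are collected in the appendices.

**Notation:** The closed unit disc is $\mathbb D$, and $s:=1-z$. A sequence $f[k]$, $k\ge0$, is identified with the series $f(z)=\sum_k f[k]z^k$, and $\|f\|_1=\sum_k\|f[k]\|$. Polynomials have real coefficients. The matrix $(P;K)$ is $P$ stacked above $K$, and $e_j$ is the $j$-th coordinate vector. The letter $C$ denotes a constant that may change from line to line.

## 2 Control problem formulation

This section describes the class of plants and the meaning of a convergence rate.

### 2.1 Discrete-time fractional-order systems

For $a\ge0$, the Grünwald–Letnikov difference is
$$\Delta^a x[k]=\sum_{j=0}^k c^a_j\,x[k-j],\qquad c_j^a=(-1)^j\binom aj .$$
It corresponds to multiplication by $s^a$. For non-integer $a$,
$$c^a_j=\frac{\Gamma(j-a)}{\Gamma(-a)\Gamma(j+1)}\sim\frac{j^{-1-a}}{\Gamma(-a)},\tag{1}$$
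and $c_j^a$ has a full asymptotic expansion in the powers $j^{-1-a},j^{-2-a},\dots$. In particular, the estimate $|c_j^a|\le a^j/j!$ used in [1] fails: for $a=1/2$ and $j=3$ its two sides are $1/16$ and $1/48$. No result of [1] is used below.

We consider the model of [1] with a disturbance in every equation,
$$\sum_{i=1}^{l}A_i\Delta^{a_i}x[k+1]=\sum_{i=1}^{r}B_i\Delta^{b_i}u[k]+w[k],\qquad x[0]=x_0 .\tag{2}$$
Here $x[k],w[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, the orders $a_i,b_i$ are non-negative, and $\sum_iA_i$ is invertible.

Put $A(z)=\sum_iA_is^{a_i}$, $B(z)=\sum_iB_is^{b_i}$, and $\zeta=(x;u)$. Collect the initial condition and the disturbance in one sequence, $d[0]=A(0)x_0$ and $d[k+1]=w[k]$. Then (2) reads
$$R\zeta=d,\qquad R(z):=[\,A(z),\ -zB(z)\,].\tag{3}$$

### 2.2 Control objectives

The first objective places no restriction on how the input is generated. A rate $\beta(k)$ is *attainable* if, for $w=0$ and every $x_0$, some input gives $\zeta[k]=O(\beta(k))$. The input is included, as it is in the augmented state of [1].

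**Problem 1 (Attainable rates).** Determine which of the rates
$$\beta_\tau(k):=(k+1)^{-1-\tau},\quad\tau>0,\qquad\text{and}\qquad e^{-\omega(k)}$$
are attainable. Here $\omega$ is a *weight*: a concave increasing function on $[0,\infty)$ with $\omega(0)=0$, such that $t\omega'(t)$ is eventually continuous and strictly increasing to infinity.

**Definition 1 (Finite-dimensional controller).** A controller of dimension $N$ is a system
$$\xi[k+1]=f_k(\xi[k],x[k]),\qquad u[k]=\kappa_k(\xi[k],x[k]),\qquad \xi[0]=0\in\mathbb R^N,$$
with continuous maps $f_k,\kappa_k$. It is *LTI* if these maps are linear and independent of $k$. It *achieves the rate* $\beta$ if there is a constant $C$ such that, for every $d$ and $k$,
$$\|\zeta[k]\|\le C\sum_{j=0}^k\beta(k-j)\,\|d[j]\| .\tag{4}$$
It achieves the *state rate* $\beta$ if (4) holds with $x[k]$ in place of $\zeta[k]$.

This class contains every continuous law that uses a finite window of past states and inputs. For summable $\beta$, (4) gives $\|x[k]\|\le C\beta(k)\|x_0\|+C\sup_j\|w[j]\|$, an estimate of the type sought in [1].

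For LTI controllers, (4) says only that the free response is $O(\beta(k))$. For other controllers, it also requires the same recovery from later disturbances. Without this requirement, a time-varying controller could store $x_0$ and replay an open-loop input.

**Problem 2 (Controller dimension).** Find the least dimension $N(\tau)$ of a controller that achieves the rate $\beta_\tau$, and the least dimension $N^x(\tau)$ for the state rate $\beta_\tau$.

The corresponding minima over LTI controllers are $N_{\rm lin}(\tau)$ and $N^x_{\rm lin}(\tau)$. Each minimum is infinite if no such controller exists.

## 3 Main contribution

We first introduce one assumption and the quantities that govern the answers.

**Assumption 1 (Stabilizability).** The matrix $R(z)$ has rank $n$ for every $z\in\mathbb D$.

The assumption is necessary for any summable rate to be attainable. Indeed, $R(z)\zeta(z)=A(0)x_0$ must then be solvable for every $x_0$ and every $z\in\mathbb D$.

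Grouping the orders by their fractional parts gives
$$R=R_0+R_f,\qquad R_f=\sum_{\theta\in\Theta}s^\theta R_\theta,$$
where $\Theta\subset(0,1)$ is finite and $R_0,R_\theta$ are polynomial matrices. Stack the $R_\theta$, $\theta\in\Theta$, and let $\rho$ be the rank of the stack over the rational functions. By the Smith form, the stack equals $FL$, where $F$ and $L$ are polynomial and $L(z)$ has $\rho$ linearly independent rows at every $z\in\mathbb C$. The components of $L\zeta$ are the signals that the plant remembers indefinitely. Define
$$g(z):=n+\rho-\operatorname{rank}\,(R_0(z);L(z)),\qquad \bar g:=\max_{z\in\mathbb D}g(z).\tag{5}$$
One may replace $R_0$ by $R$ in (5). Equivalently, $g(z)$ is the codimension of $R(z)\ker L(z)$ in $\mathbb C^n$.

Let $\mathcal P_\tau$ be the space of polynomial vectors $p$ with $R_fp=O(s^\tau)$ as $z\to1$. This means that $s^{\lceil\tau-\theta\rceil}$ divides $R_\theta p$ for each $\theta\in\Theta$. Its codimension $\nu(\tau)$ is finite. Consider the linear-algebraic condition
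$$\{R(1)p(1):p\in\mathcal P_\tau\}=\mathbb R^n.\tag{6}$$

**Theorem 1 (Attainable rates).** *Consider the FOS (2) and let Assumption 1 hold. The rate $\beta_\tau$ is attainable if and only if (6) holds, and it is then achieved by an LTI controller. Moreover, exactly one of the following cases occurs.*

*(i) $g(1)>0$. There is $\tau_*\in(0,\infty)$ such that $\beta_\tau$ is attainable exactly for $\tau\le\tau_*$.*

*(ii) $g(1)=0<\bar g$. Every $\beta_\tau$ is attainable. For a weight $\omega$, the rate $e^{-\omega(k)}$ is attainable if and only if*
$$\int_1^\infty\omega(t)\,t^{-3/2}\,dt<\infty.\tag{7}$$

*(iii) $\bar g=0$. An LTI controller achieves an exponential rate.*

Case (i) occurs whenever $\rho>m$, that is, whenever the plant remembers more signals than it has inputs. In case (ii), the rate $\exp(-\sqrt k/\log^2k)$ is attainable and $\exp(-\sqrt k/\log k)$ is not. The next result gives the cost of each power law.

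**Theorem 2 (Controller dimension).** *Let Assumption 1 hold and $g(1)=0$. Then, as $\tau\to\infty$,*
$$N_{\rm lin}(\tau)=\bar g\,\tau+O(1),\qquad N(\tau)\ge g(0)\,\tau-O(1).$$
*If all input orders $b_i$ are integers, then $g(0)=\bar g=\rho$, so that*
$$N(\tau)=\rho\,\tau+O(1).$$
*In that case $N(\tau)\ge\nu(\tau)$ for every $\tau>0$.*

The lower bounds rest on an internal model principle, Lemma 3 below. The state of any controller with rate $\beta_\tau$ must determine $\nu(\tau)$ specific combinations of the moments of the past trajectory. In particular, if $\rho\ge1$ and the $b_i$ are integers, no controller in Definition 1 achieves a rate faster than every power.

The state can converge faster than the input, since a slowly decaying input may cancel the memory of the plant. We quantify this for the network model (see, e.g., [18]) with inputs at the first $m\le n$ nodes:
$$\Delta^{a_i}x_i[k+1]=(Mx[k])_i+u_i[k]+w_i[k],\qquad i=1,\dots,n.\tag{8}$$
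Here $u_i=0$ for $i>m$, and the $a_i>0$ are non-integer. This is (2) with $A(z)=\Lambda-zM$ and $\Lambda=\operatorname{diag}(s^{a_i})$. For this model,
$$\nu(\tau)=\sum_{i=1}^nk_i,\qquad k_i:=\max\{0,\lceil\tau-a_i\rceil\}.$$
Let $M_{21}$ be the block of $M$ formed by its last $n-m$ rows and first $m$ columns.

**Theorem 3 (Rate of the state alone).** *Consider the network (8).*

*(a) For every $\tau>0$, $N^x(\tau)\ge\nu(\tau)/2$.*

*(b) If Assumption 1 holds and $\operatorname{rank}M_{21}=n-m$, then $N^x(\tau)$ and $N_{\rm lin}^x(\tau)$ both equal $n\tau/2+O(1)$. If $\operatorname{rank}M_{21}<n-m$, both are infinite for $\tau>\max_{i>m}a_i$.*

*(c) If $m=n$ and all $a_i\in(0,1)$, then for every $\tau>0$*
$$N(\tau)=N_{\rm lin}(\tau)=\nu(\tau),\qquad N^x(\tau)=N^x_{\rm lin}(\tau)=\lceil\nu(\tau)/2\rceil .$$

The factor $1/2$ appears because an integrator has two effects. It cancels one moment of the signal it reads, and it cancels one order of a slowly varying force on the node it drives. Part (a) shows that no continuous nonlinear or time-varying use of a controller state is more efficient. Its proof is the longest and occupies Appendix B.

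## 4 Illustrative examples

Consider first the plant simulated in [1]. It has
$$R(z)=\begin{pmatrix}s^{1.7}&s^{1.7}-1&0\\0&s^{1.7}&-z\end{pmatrix},\qquad L=[\,I_2,\ 0\,].$$
Assumption 1 holds and $g(1)=1$. For $\tau\le1.7$, every polynomial vector lies in $\mathcal P_\tau$. For $\tau>1.7$, the state part of $p(1)$ must vanish, and (6) fails. Hence the best power law for state and input is $k^{-2.7}$, whatever memory the controller has.

Consider next the scalar plant $\Delta^ax[k+1]=\lambda x[k]+u[k]+w[k]$ with $0<a<1$. By Theorem 3(c), the best power law with $N$ controller states is $k^{-1-a-N}$ for state and input, and $k^{-1-a-2N}$ for the state alone.

Finally, consider $x[k+1]=\lambda x[k]+u[k]+\Delta^bu[k]+w[k]$ with $0<b<1$. Assumption 1 holds, $L=[0,1]$, and $g(z)=1$ exactly when $\lambda z=1$. All three cases of Theorem 1 occur.

| Parameter | Case | Conclusion |
|---|---|---|
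| $\lambda=1$ | (i) | $\tau_*=b$ |
| $\lambda>1$ or $\lambda\le-1$ | (ii) | $N_{\rm lin}(\tau)=\tau+O(1)$ |
| $-1<\lambda<1$ | (iii) | exponential rate |

## 5 Conclusions

For a stabilizable FOS, the rank of one polynomial matrix decides whether convergence is limited by a power law, limited by the integral test (7), or exponential. The same matrix gives the number of LTI controller states required per unit of decay exponent. Continuous nonlinear and time-varying controllers do not lower this number when the input orders are integers. For fully actuated networks with orders in $(0,1)$, the minimal dimensions are known exactly.

Two questions are not settled here: the growth of $N(\tau)$ when $g(0)<\bar g$, and the state rate for systems outside the class (8). The results also do not optimize the constant in (4), which depends on $\tau$.

## A Appendix

Two lemmas are used in the constructions.

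Let $\mathcal S$ be the algebra of functions with real Taylor coefficients that, for some $\delta>0$, are analytic in $\{|z|<1+\delta\}\setminus[1,\infty)$ and satisfy $f(z)=f(1)+O(|s|^\delta)$ there as $z\to1$. It contains the entries of $R$. It contains $1/f$ whenever $f\in\mathcal S$ has no zero in $\mathbb D$. We use the *transfer theorem* of [8] in the following form: if $f\in\mathcal S$ differs by $O(|s|^\tau)$ from a function analytic at $1$, then $f[k]=O(k^{-1-\tau})$.

Suppose $K$ is polynomial and $(R;K)$ is invertible at $z=0$. Since $R(0)=[A(0),0]$, the input block of $K(0)$ is invertible. Hence $K\zeta=0$ is an LTI controller, and the closed loop is the unique solution of $(R;K)\zeta=(d;0)$.

**Lemma 1.** *Let $P$ have real summable coefficients and full row rank on $\mathbb D$.*

*(a) There is a polynomial matrix $Y$ with $\|I-PY\|_1<1$.*

*(b) If $Z$ is polynomial and $PZ$ is invertible on $\mathbb D$, there is a polynomial $K$ such that $KZ=0$ and $(P;K)$ is invertible on $\mathbb D$.*

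*Proof.* The maximal ideals of the Wiener algebra of summable power series correspond to the points of $\mathbb D$. Thus the maximal minors of $P$ generate the whole algebra, and Cramer's rule gives a summable right inverse. Taking real parts of its coefficients and truncating proves (a).

For (b), the Smith form of $Z$ gives a polynomial $K$, of full row rank everywhere, with $\ker K(z)=\operatorname{im}Z(z)$ on $\mathbb D$. The matrix $P(z)$ is injective on this space. ∎

**Lemma 2 (Integrator chains).** *Let $D=D_0+D_f$ be invertible on $\mathbb D$, where $D_0$ is polynomial, $D_f$ has entries in $\mathcal S$, and $D_f(1)=0$. Take finitely many polynomial rows $\ell_i$, indices $j_i$, and integers $r_i\ge1$. Suppose that all leading principal minors of the matrix with entries $(\ell_iD^{-1}e_{j_{i'}})(1)$ are nonzero. Then there are filters*
$$h_i=\gamma_i\big((1+\epsilon_iz/s)^{r_i}-1\big)$$
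*such that $S:=(D+\sum_ih_ie_{j_i}\ell_i)^{-1}$ has entries in $\mathcal S$, and both $\ell_iS$ and $Se_{j_i}$ are $O(|s|^{r_i})$.*

*Moreover, if a constant vector $v$ satisfies $SD_fSv=O(|s|^\tau)$, then $(Sv)[k]=O(k^{-1-\tau})$.*

The filter $h_i$ is strictly causal. It is realized with $r_i$ states, and so is $z^{-1}h_i$.

*Proof.* Add the filters one at a time. Let $S$ be the current inverse and drop the index $i$. Put
$$\gamma=\frac1{(\ell Se_j)(1)},\qquad \phi=\Big(\frac s{s+\epsilon z}\Big)^r,\qquad\chi=1+(1-\phi)(\gamma\ell Se_j-1),$$
so that $h=\gamma(1-\phi)/\phi$. On $\mathbb D$ we have $|\phi|\le2^r$, and $\phi\to1$ as $\epsilon\downarrow0$, uniformly outside any neighbourhood of $1$. Hence $\chi\to1$ uniformly on $\mathbb D$. Fix $\epsilon$ so that $\chi$ has no zero there.

By the Sherman–Morrison formula, the new inverse satisfies
$$S'=S-\frac{\gamma(1-\phi)}{\chi}\,Se_j\ell S,\qquad \ell S'=\frac\phi\chi\,\ell S,\qquad S'e_j=\frac\phi\chi\,Se_j .$$
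This gives the two new estimates and preserves the earlier ones. At $z=1$ the update is a step of Gaussian elimination, so the next pivot is nonzero.

For the last claim, $S_0=(I-SD_f)^{-1}S$ is the inverse of the rational matrix $D_0+\sum_ih_ie_{j_i}\ell_i$. It is bounded near $1$, hence analytic there. Since $S_0-S=(I-SD_f)^{-1}SD_fS$, the transfer theorem applies to $Sv$. ∎

### A.1 Proof of Theorem 1

We first settle the power laws and the three cases, and then the two directions of the integral test.

#### A.1.1 Power laws

Let $R\zeta=A(0)x_0$ and $\zeta[k]=O(k^{-1-\tau})$. Choose a positive non-integer $\tau'<\tau$ so close to $\tau$ that $\mathcal P_{\tau'}=\mathcal P_\tau$. Since $\sum_k k^{\tau'}\|\zeta[k]\|<\infty$, Taylor's formula gives a polynomial $p$ with $\zeta=p+O(s^{\tau'})$ as $z\uparrow1$. Therefore
$$Rp-A(0)x_0=O(s^{\tau'}).$$
The left side is a finite sum of powers of $s$, and $R_fp$ is its part with non-integer exponents. Thus $p\in\mathcal P_\tau$ and $R(1)p(1)=A(0)x_0$. Hence attainability implies (6).

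Conversely, assume (6). Form $Q$ from the columns of $s^{\lceil\tau\rceil}I$ and from $n$ vectors $p\in\mathcal P_\tau$ for which the $R(1)p(1)$ are independent. Then $RQ$ has full row rank on $\mathbb D$. Lemma 1(a) gives $Z=QY$ with $RZ$ invertible on $\mathbb D$. Lemma 1(b) gives a controller with closed-loop transfer matrix
$$\Phi=Z(RZ)^{-1}=Z(R_0Z)^{-1}+O(|s|^\tau).$$
By the transfer theorem, this controller achieves $\beta_\tau$.

The matrix $F$ has a rational left inverse. Hence there is an integer $c_0$, independent of $\tau$, such that
$$p\in\mathcal P_\tau\ \Longrightarrow\ Lp=O(s^{\lceil\tau\rceil-c_0}).\tag{9}$$
If $g(1)>0$, then (9) shows that (6) fails for large $\tau$. It holds for $\tau\le\min\Theta$ by Assumption 1. Since $\mathcal P_\tau$ is a decreasing, left-continuous step function of $\tau$, case (i) follows.

Let $L^+$ be a polynomial right inverse of $L$, and put $Z_0=I-L^+L$. Its columns span $\ker L(z)$ at every $z$, and $R_fZ_0=0$. The polynomial matrix $RZ_0$ has rank $n-g(z)$. If $g(1)=0$, the columns of $Z_0$ therefore verify (6) for all $\tau$. If $\bar g=0$, the construction above with $Q=Z_0$ gives a rational $\Phi$ without poles in $\mathbb D$. This proves (iii).

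#### A.1.2 Necessity of the integral test

Put $\lambda(t)=t\omega'(t)$ and, for large integers $j$, define $t_j$ by $\lambda(t_j)=j$. The number of $t_j$ below $t$ is $\lambda(t)+O(1)$, so
$$\sum_j\log^+(t/t_j)=\omega(t)+O(\log t).\tag{10}$$
Integrating against $t^{-3/2}$ shows that (7) is equivalent to $\sum_jt_j^{-1/2}<\infty$. Note also that $\omega$ is subadditive and that $\omega(t)/\log t\to\infty$.

Suppose that (7) fails, $R\zeta=A(0)x_0$, and $\zeta[k]=O(e^{-\omega(k)})$. By the first paragraph of A.1.1 and (9), each component $f$ of $L\zeta$ vanishes to infinite order at $1$. Thus $\sum_kk^jf[k]=0$ for all $j\ge0$. The positive and negative parts of $f$ are therefore measures on $[0,\infty)$ with the same moments $\mu_j$.

The function $t^je^{-\omega(t)/2}$ decreases for $t\ge t_{2j}$, and $e^{-\omega(k)/2}$ is summable. Hence $\mu_j\le Ct_{2j}^j$, and so $\sum_j\mu_j^{-1/(2j)}=\infty$. Under this condition a measure on $[0,\infty)$ is determined by its moments (Carleman's criterion [15]). It follows that $f=0$.

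Thus $L\zeta=0$, and $A(0)x_0\in R(z)\ker L(z)$ for all $z\in\mathbb D$. If this is possible for every $x_0$, then $\bar g=0$.

#### A.1.3 Sufficiency of the integral test

Assume $g(1)=0$ and (7). Then $\omega(t)=O(\sqrt t)$, and the numbers $\epsilon_j=t_j^{-1/2}$ are summable. For a large integer $r$ and $b>r\sum_j\epsilon_j$, form the Ingham product
$$\psi(y)=\cos(by)\prod_j\Big(\frac{\sin\epsilon_jy}{\epsilon_jy}\Big)^r .$$
By (10), $|\psi(y)|\le Ce^{-(r/2-1)\omega(y^2)}$. The Fourier transform of $\psi$ vanishes near $0$, so all moments of $\psi$ vanish.

For $\sigma\in[1/2,1]$ define
$$\varphi(z)=\int_{\mathbb R}\psi(y)e^{-\sigma y^2s}\,dy,\qquad\text{so that}\qquad\varphi[k]=\int_{\mathbb R}\psi(y)e^{-\sigma y^2}\frac{(\sigma y^2)^k}{k!}\,dy .$$
The factorial moments of $\varphi$ are multiples of moments of $\psi$, so all moments of $\varphi$ vanish. The region $\sigma y^2\le k/4$ contributes $O((e/4)^k)$ to $\varphi[k]$. In the remaining region we use the bound on $\psi$ and $\omega(k/4)\ge\omega(k)/4$. For large $r$ this gives $|\varphi[k]|\le Ce^{-9\omega(k)}$.

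Only finitely many $z\in\mathbb D$ have $g(z)>0$, and each has $\operatorname{Re}s>0$. There $\varphi$ is an analytic function of $\sigma s$ that is not identically zero. Choose $\sigma$ so that $\varphi$ is nonzero at all these points.

Next we bound $s^\theta\varphi$ for $0<\theta<1$. The formula
$$c^\theta_v=-\frac{\sin\pi\theta}{\pi}\int_0^1t^{v-1-\theta}(1-t)^\theta\,dt,\qquad \operatorname{Re}v\ge1,$$
extends $j\mapsto c^\theta_{k-j}$ analytically to $|j|\le k-1$, with modulus at most $1$. Let $P$ be its Taylor polynomial of degree less than $q$. For $k\ge4$, Cauchy's estimates give $|c^\theta_{k-j}-P(j)|\le3(4j/k)^q$ for every integer $j\ge0$, where the coefficient is $0$ for $j>k$. For $j\le k/4$ this bounds the remainder of the series; for $j>k/4$ it bounds the two terms separately. Since $\sum_jP(j)\varphi[j]=0$,
$$|(s^\theta\varphi)[k]|\le3\sum_j(4j/k)^q|\varphi[j]| .$$
Take $q=\lfloor8\lambda(k/4)\rfloor$. As $\omega$ is eventually convex in $\log t$, we have $(4j/k)^qe^{-8\omega(j)}\le Cke^{-8\omega(k/4)}$. Hence $(s^\theta\varphi)[k]=O(ke^{-2\omega(k)})$.

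Let $Q=[Z_0,\varphi I]$. Then $RQ$ has full row rank on $\mathbb D$, and both $Q$ and $RQ$ are summable against $e^{\omega(k)}$. Lemma 1(a) gives $E=I-RQY$ with $\|E\|_1<1$. The weights $\exp\min\{\omega(k),\epsilon k\}$ are submultiplicative and equivalent to $e^{\omega(k)}$. By dominated convergence, the weighted norm of $E$ is below $1$ for small $\epsilon$.

Thus $\Phi=QY(I-E)^{-1}$ satisfies $R\Phi=I$ and $\Phi[k]=O(e^{-\omega(k)})$. The required trajectory is $\zeta=\Phi A(0)x_0$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Internal model principle

Feed a controller with arbitrary vectors $x[0],\dots,x[J-1]$, and call the resulting polynomial $\sum_{k<J}\zeta[k]z^k$ a *record* of length $J$. Any sequence fed to the controller occurs in closed loop, namely for $d=R\zeta$.

**Lemma 3.** *Let a controller achieve the rate $\beta_\tau$. If two records of length $J$ lead to the same $\xi[J]$, their difference $p$ belongs to $\mathcal P_\tau$.*

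*Proof.* Continue the first record to a trajectory $\zeta$ with $d[k]=0$ for $k\ge J$. Because the controller states agree, $\zeta'=\zeta+p$ is also a closed-loop trajectory, with $d'=d+Rp$.

Suppose $p\notin\mathcal P_\tau$, and let $\alpha<\tau$ be the least exponent in $R_fp$. By (1), $k^{1+\alpha}d'[k]$ tends to a vector $v\ne0$.

For $T\ge J$, let $\zeta''$ be the response when $d'$ is set to zero from time $T$ on. Then $\eta=\zeta'-\zeta''$ vanishes before $T$, and $(R\eta)[k]=d'[k]$ for $k\ge T$. Apply (4) to $\zeta$ and $\zeta''$, splitting the sum at $T/2$. This gives, uniformly in $T$ and $j\ge0$,
$$\|\eta[T+j]\|\le CT^{-1-\tau}+CT^{-1-\alpha}(j+1)^{-\tau}.$$
Multiply the identity $d'[T+j]=(R\eta)[T+j]$ by $T^{1+\alpha}$ and let $T\to\infty$. We obtain
$$\|v\|\le C\sum_{i=0}^j\|R[j-i]\|\,(i+1)^{-\tau}.$$
The right side tends to zero as $j\to\infty$, a contradiction. ∎

#### A.2.2 Lower bounds

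*Integer input orders.* Here $L$ and $\mathcal P_\tau$ involve only the state. Since $R(0)=[A(0),0]$, we get $g(0)=\rho$, while $\bar g\le\rho$ by Assumption 1.

If $N<\nu(\tau)$, choose an $(N+1)$-dimensional space of polynomial state sequences of which only $0$ satisfies the conditions defining $\mathcal P_\tau$. By the Borsuk–Ulam theorem, two opposite points of its unit sphere lead to the same controller state. This contradicts Lemma 3.

*General controllers.* Let $c_1=\deg L$, let $\tau$ be large, and put $J=\lceil\tau\rceil-c_0$. Write $L(0)=[L_x,L_u]$, so that $g(0)=\rho-\operatorname{rank}L_u$. Choose $V$ with $g(0)$ independent rows and $VL_u=0$. Then $VL_x$ has full row rank. By choosing $x[k]$ recursively, we can therefore prescribe the first $J$ samples $v\in\mathbb R^{g(0)J}$ of $VL\zeta$, with a record that depends continuously on $v$.

Suppose $g(0)J>N+(n+m)c_1$. The Borsuk–Ulam theorem gives $v\ne0$ such that the records for $\pm v$ have the same $\xi[J]$ and the same last $c_1$ samples. Their difference satisfies $\deg Lp<J$ and $VLp=2v\ne0$. But $s^J$ divides $Lp$ by Lemma 3 and (9). Hence $N\ge g(0)J-(n+m)c_1$.

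*LTI controllers.* Put $J=\lceil\tau\rceil-c_0-c_1$, and let $\mathcal Z$ be the space of records of length $J$ with $\xi[J]=0$. Then $\dim\mathcal Z\ge nJ-N$. Lemma 3 and (9) give $Lp=0$ for $p\in\mathcal Z$. Each such $p$ is itself a closed-loop trajectory, so $p=\Phi Rp$, where the closed-loop transfer matrix $\Phi$ is continuous on $\mathbb D$. Thus
$$p(z)\in\Phi(z)\ker\big(L(z)\Phi(z)\big).$$

Since $R\Phi=I$, the kernel of $L(z)\Phi(z)$ is contained in $R(z)\ker L(z)$. Its dimension is at most $n-\bar g$ at a maximizer of $g$, hence also at all nearby points of $\mathbb D$. So $\mathcal Z$ spans a space of dimension at most $n-\bar g$ over the rational functions. Projection onto some $n-\bar g$ coordinates is then injective on $\mathcal Z$. This yields $\dim\mathcal Z\le(n-\bar g)J$, and so $N\ge\bar gJ$.

#### A.2.3 Upper bound

For $z\in\mathbb D$, the vectors $\mu\in\mathbb C^\rho$ for which $\mu^\top L(z)$ lies in the row space of $R(z)$ form a space of dimension $g(z)$. This space is nonzero at only finitely many $z$. The complexification of a generic real subspace of dimension $\rho-\bar g$ meets each of them only at $0$.

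After a constant change of rows, we may therefore write $L=(L';L'')$, where $L''$ has $\bar g$ rows and $(R;L')$ has full row rank on $\mathbb D$. Lemma 1 gives a polynomial $K'$ such that $D=(R;L';K')$ is invertible on $\mathbb D$. These choices do not depend on $\tau$.

The columns of $D(1)^{-1}$ that correspond to the rows of $K'$ span the kernel of $(R;L')(1)$. Since $g(1)=0$, the matrix $L''(1)$ maps this kernel onto $\mathbb R^{\bar g}$. Hence Lemma 2 applies with $\ell_i$ the rows of $L''$, suitable indices $j_i$ among the rows of $K'$, $r_i=\lceil\tau\rceil$, and $D_f=(R_f;0)$.

The last $m$ rows of the modified matrix define an LTI controller of dimension $\bar g\lceil\tau\rceil+O(1)$. Its closed-loop matrix $\Phi$ consists of the first $n$ columns of $S$. We have $L'\Phi=0$ and $L''\Phi=O(|s|^\tau)$, so $D_f\Phi=O(|s|^\tau)$. By Lemma 2, the controller achieves $\beta_\tau$. ∎

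### A.3 Proof of Theorem 3(b) and (c)

Part (a) is proved in Appendix B. Together with Theorem 2, it gives the lower bounds in the dimension formulas of (b) and (c).

Suppose the state rate $\beta_\tau$ is achieved for some $\tau>\max_{i>m}a_i$. Apply the first paragraph of A.1.1 to the last $n-m$ equations, which contain no input. It shows that $x_i(1)=0$ for $i>m$. The last $n-m$ entries of $x_0$ must then lie in the range of $M_{21}$. As $x_0$ is arbitrary, $M_{21}$ has rank $n-m$.

Now assume this rank condition and Assumption 1. Choose a set $\mathcal I\subset\{1,\dots,m\}$ indexing $n-m$ independent columns of $M_{21}$. Lemma 1 gives $K$ with $D=(R;K)$ invertible on $\mathbb D$.

In case (c), take instead the constant $K$ that represents $u=-(M+\operatorname{diag}(a_i))x$. It makes $D$ invertible on $\mathbb D$, and so also verifies Assumption 1, because $|s^a+az|\ge1-\sum_{j\ge2}|c_j^a|=a$ for $0<a<1$.

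The columns of $R(1)$ indexed by $\mathcal I$, together with its input columns, form an invertible matrix. Consider a minor of $D(1)^{-1}$ with rows in $\{1,\dots,n\}\setminus\mathcal I$ and columns in $\{1,\dots,m\}$. By Jacobi's identity, it is nonzero exactly when the complementary minor of $D(1)$ is nonzero. In that complementary minor the rows from $R(1)$ remain independent, so it is a nonzero polynomial in the entries of $K(1)$. After a small constant perturbation of $K$, all these minors are nonzero.

Let $K(x;\tilde u)=0$ define a nominal input $\tilde u$. A *chain of length $r$ from $i$ to $j$* subtracts $z^{-1}hx_i$ from $\tilde u_j$ to form the applied input, with $h$ as in Lemma 2. This adds $he_je_i^\top$ to $D$ and costs $r$ states. Lemma 2 applies to any chains with distinct sources outside $\mathcal I$ and distinct targets in $\{1,\dots,m\}$. Moreover,
$$SD_fS=\sum_{i=1}^ns^{a_i}(Se_i)(e_i^\top S).$$
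The state rate $\beta_\tau$ is thus achieved if, at each node $i$, the lengths of the outgoing and incoming chains add up to at least $k_i$. Chains of length zero are omitted.

For (b), let $J=\max_ik_i$. Join each node $i>m$ to a different node of $\mathcal I$ by a chain of length $J$. Join each of the other $2m-n$ nodes to itself by a chain of length $\lceil J/2\rceil$. The dimension is $n\tau/2+O(1)$.

For (c), the $k_i$ differ by at most one, so all odd ones equal the same number $2r+1$. Use the following chains.

- A node with even $k_i$ is joined to itself with length $k_i/2$.
- The odd nodes are paired. Each pair is joined with length $r+1$ in one direction and $r$ in the other.
- An unpaired odd node is joined to itself with length $r+1$.

Since $K$ is constant, the dimension is $\lceil\nu(\tau)/2\rceil$.

To obtain the rate for state and input in (c), join each node to itself with length $k_i$. The transfer matrix $X$ from $d$ to $x$ then satisfies $X[k]=O(k^{-1-\tau})$ and $\Lambda X=O(|s|^\tau)$. The identity $zu=(\Lambda X-zMX-I)d$ and the transfer theorem give the same rate for $u$. ∎

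## B Lower bound for the state rate

To prove Theorem 3(a), we store perturbations in the memory of the plant at many separated times, in a way that leaves no trace in the controller. We then show that their later effects have more independent components than the controller can represent. Lemma 4 reduces this nonlinear problem to linear subspaces, and Lemma 5 separates the effects of different times.

### B.1 Two auxiliary lemmas

**Lemma 4.** *Let $\Gamma_h$ be finitely many compact connected subsets of Euclidean spaces. Let $H_h$ be linear maps into $\mathbb R^{n'}$ with $\operatorname{diam}H_h\Gamma_h\le\Xi$, where $\Xi\ge2$. Suppose that $\Psi:\prod_h\Gamma_h\to\mathbb R^{N'}$ is continuous and*
$$\Psi(p)=\Psi(p')\ \Longrightarrow\ \Big\|\sum_hH_h(p_h-p_h')\Big\|\le1.\tag{11}$$
*Then there is a subspace of dimension at most $N'$ that lies within distance $C$ of every chord $H_h(p_h-p'_h)$, $p_h,p'_h\in\Gamma_h$, for all but $C\log\Xi$ indices $h$. The constant $C$ depends only on $n'$ and $N'$.*

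*Proof.* We use a large integer $q_0$ and a much larger integer $q_1$, both depending only on $n'$ and $N'$. Let $\mathcal K$ be the convex hull of the unit ball and the chords of all indices not yet deleted.

Suppose that a linear functional $\lambda$ satisfies $\max_{\mathcal K}\lambda=1$ and $\|\lambda\|\le1/2$, and that at most $q_1$ indices have a chord on which $\lambda>1/2$. Delete these indices. The new body misses the interior of $\frac34v+\frac14\mathcal K$, where $v\in\mathcal K$ and $\lambda(v)=1$. Its volume is thus multiplied by at most $1-4^{-n'}$. This process stops after $O(\log\Xi)$ steps.

John's theorem gives a centred ellipsoid with $\mathcal E\subset\mathcal K\subset\sqrt{n'}\mathcal E$ for the final body. If at most $N'$ semi-axes exceed $2$, their span is the required subspace.

Otherwise, some linear $\Pi:\mathbb R^{n'}\to\mathbb R^{N'+1}$ with $\|\Pi\|\le1/2$ maps $\mathcal E$ onto the unit ball. The projected chords have norm at most $\sqrt{n'}$. Because the process has stopped, for every unit vector more than $q_1$ indices have a projected chord whose component along that vector exceeds $1/2$.

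Apply this repeatedly, each time with a unit vector orthogonal to the vectors already selected. The pigeonhole principle yields vectors $v_0,\dots,v_{N'}$ and disjoint groups of $q_0$ indices with these properties:

- each $v_i$ has norm at most $\sqrt{n'}$ and distance more than $1/2$ from the span of its predecessors;
- each index in group $i$ has a projected chord within $1/q_0$ of $v_i$.

The first property gives $\|\sum_it_iv_i\|\ge c\|t\|_\infty$, with $c>0$ independent of $q_0$.

Extend $\Psi$ continuously by Tietze's theorem. By compactness, (11) holds with $2$ in place of $1$ on a product of small open connected neighbourhoods of the $\Gamma_h$. In these neighbourhoods, join the endpoints of each selected chord by a path. The image of each path under $\Pi H_h$ has diameter at most $2\sqrt{n'}$.

As $t_i$ runs over $[0,1]$, traverse the paths of group $i$ one after another, in equal times. Keep the coordinates outside the groups fixed. This defines a continuous $p(t)$ on $[0,1]^{N'+1}$ with
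$$\Pi\sum_hH_hp_h(t)=\text{const}+q_0\sum_it_iv_i+O(1),$$
where the error is bounded independently of $q_0$. The Borsuk–Ulam theorem gives two opposite boundary points of the cube with the same value of $\Psi$. Hence $cq_0-O(1)\le1$, which is false for large $q_0$. ∎

In the next lemma, $\iota_i$ places a vector of $\mathbb R^{n_1}$ in the $i$-th block of $(\mathbb R^{n_1})^q$.

**Lemma 5.** *Fix a finite nonempty set $\mathcal A\subset(0,\tau)$ and positive integers $n_1,q,N'$. There are finite sets $\mathcal X,\mathcal Y$ of positive rationals with $\max\mathcal X<\min\mathcal Y$, and constants $C,\delta>0$, with the following property.*

*Let $T\ge1$, and take finitely many functions*
$$f(y)=\sum_{\alpha\in\mathcal A}T^{\tau-\alpha}(y-\sigma_f)^{-1-\alpha}v_{f,\alpha},\qquad\sigma_f\in\mathcal X,\quad v_{f,\alpha}\in\mathbb R^{n_1},\quad\|v_{f,\alpha}\|\le1.$$
*Suppose that, for each $\mathbf y\in\mathcal Y^q$, all vectors $f(\mathbf y):=(f(y_1),\dots,f(y_q))$ lie within distance $1$ of a subspace of dimension at most $N'$. Then there are $\boldsymbol\sigma\in\mathcal X^q$ and a subspace of dimension at most $N'$ that lies within $CT^{-\delta}$ of $\iota_iv_{f,\alpha}$ whenever $\sigma_f=\sigma_i$.*

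*Proof.* Put $2\delta=\min\{1,\tau-\max\mathcal A\}$ and fix an integer $m_0\ge N'\tau/\delta$. For a finite set $U$, let $\mathcal G(U)$ be the span of all products of at most $N'+1$ factors $(y-\sigma)^{-1-\alpha}$, with $\sigma\in U$ and $\alpha\in\mathcal A$. This is a finite-dimensional space of functions analytic to the right of $U$.

Choose finite sets of positive rationals $\mathcal X_1,\dots,\mathcal X_{m_0+1}$, each to the right of the preceding one, and write $U_j=\mathcal X_1\cup\dots\cup\mathcal X_j$. Choose them so that no nonzero member of $\mathcal G(U_j)$ vanishes on all of $\mathcal X_{j+1}$. Set $\mathcal X=U_{m_0}$ and $\mathcal Y=\mathcal X_{m_0+1}$.

The components of an exterior product $f_1(\mathbf y)\wedge\dots\wedge f_r(\mathbf y)$, $r\le N'+1$, lie in $\mathcal G(\mathcal X)^{\otimes q}$. On this space the maximum over $\mathcal Y^q$ is a norm. Let $W_j$ be the largest norm of such a product with $r\le N'$ and all $\sigma_{f_i}\in U_j$, the empty product being $1$. Products of $N'+1$ such functions have norm at most $CW_j$. Indeed, by hypothesis, the $(N'+1)$-th singular value of the matrix of their values is at most $\sqrt{N'+1}$.

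Since $W_0=1$ and $W_{m_0}\le CT^{N'\tau}$, some $j<m_0$ satisfies $W_{j+1}\le CT^\delta W_j$. Let $\Omega$ be a product that attains $W_j$, divided by $W_j$. Then
$$\|\Omega\wedge f\|\le CT^\delta\qquad\text{whenever }\sigma_f\in\mathcal X_{j+1}.\tag{12}$$
By equivalence of norms on $\mathcal G(U_j)^{\otimes q}$, there is $\boldsymbol\sigma\in\mathcal X_{j+1}^q$ with $\|\Omega(\boldsymbol\sigma)\|\ge1/C$. The derivatives of $\Omega$ of order less than $\tau$ are bounded there.

Let $\sigma_f=\sigma_i$, and expand $\Omega\wedge f$ as $y_i\downarrow\sigma_i$, with the other variables larger than $\sigma_i$. Only the $i$-th block of $f(\mathbf y)$ is singular. The coefficient of $(y_i-\sigma_i)^{-1-\alpha}$ is
$$\sum_{\mu\ge0:\ \alpha+\mu\in\mathcal A}\frac{T^{\tau-\alpha-\mu}}{\mu!}\ \partial_i^\mu\Omega\big|_{y_i=\sigma_i}\wedge\iota_iv_{f,\alpha+\mu},$$
where $\mu$ runs over integers. Extracting this coefficient is a linear map on the finite-dimensional space $\mathcal G(U_j\cup\{\sigma_i\})^{\otimes q}$. By (12), the coefficient has norm $O(T^\delta)$ as a function of the other variables. Its components lie in $\mathcal G(U_j)^{\otimes(q-1)}$, so its value at the remaining coordinates of $\boldsymbol\sigma$ is also $O(T^\delta)$.

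Dividing by $T^{\tau-\alpha}\ge T^{2\delta}$ gives $\|\Omega(\boldsymbol\sigma)\wedge\iota_iv_{f,\alpha}\|\le CT^{-\delta}$. The span of the factors of $\Omega(\boldsymbol\sigma)$ is the required subspace. ∎

We also use a standard fact (cf. [10]): *a continuous map $[0,1]^{N+1}\to\mathbb R^N$ has a fibre with a connected component that meets two opposite faces.* Otherwise, by compactness, every value has a neighbourhood whose preimage splits into disjoint open sets, none meeting opposite faces. Refine these neighbourhoods to a cover of multiplicity at most $N+1$ and pull it back. The resulting cover of the cube contradicts Lebesgue's covering theorem.

### B.2 Proof of Theorem 3(a)

Suppose that a controller of dimension $N$ achieves the state rate $\beta_\tau$ and that $2N<\nu:=\nu(\tau)$. Put
$$J=\max_ik_i,\quad n_1=nJ,\quad q=\nu+1,\quad N'=qN+\nu,\quad\mathcal A=\{a_i+j:\ 1\le i\le n,\ 0\le j<k_i\}.$$
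Take $\mathcal X,\mathcal Y,\delta$ from Lemma 5. Let $T$ be a large integer for which the elements of $T\mathcal X$ and $T\mathcal Y$, and the number $T_1=T(\max\mathcal X+\min\mathcal Y)/2$, are integers. The symbol $\tilde O$ hides a fixed power of $\log T$.

Replacing $d[k]$ by zero changes $x[k]$ to $x[k]-d[k]$. The assumed rate thus gives, on every closed-loop trajectory,
$$\|d[k]\|\le\|x[k]\|+C\sum_{j<k}\beta_\tau(k-j)\|d[j]\|.\tag{13}$$

**Effect of a short perturbation.** Identify $p\in\mathbb R^{n_1}$ with a polynomial vector of degree less than $J$. Define
$$H(t)p=\big((\Lambda p)[t+1],\dots,(\Lambda p)[t+J]\big).$$
By (1),
$$H(t)=\sum_{\alpha\in\mathcal A}t^{-1-\alpha}E_\alpha+O(t^{-1-\tau}),\tag{14}$$
where the constant matrices $E_\alpha$ are block diagonal over the nodes.

In block $i$, use the basis $s^j$ for $p$, and use the backward differences of order $l$ at time $t+J$ as output coordinates, $0\le j,l<J$. The entries of $H(t)$ become $c_{t+J}^{a_i+j+l}$. If $k_i\ge1$ and $\alpha=a_i+k_i-1$, the entries of this block of $E_\alpha$ vanish for $j+l>k_i-1$ and are nonzero for $j+l=k_i-1$. The block has rank $k_i$. Hence a generic linear combination $E$ of the $E_\alpha$ has rank at least $\nu$.

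**Perturbations that the controller forgets.** For each $\sigma\in\mathcal X$ and each coordinate subspace $I\subset\mathbb R^{n_1}$ of dimension $N+1$, reserve $\lceil\log^2T\rceil$ time windows $[t_h,t_h+J]$. Place them within $O(\log^2T)$ of $\sigma T$, with all windows separated by at least a large constant $G$.

Construct a trajectory $x^0$ in chronological order, with zero disturbance outside the windows. At window $h$, consider the map that sends $p$ in the unit cube of $I$ to the state $\xi[t_h+J]$ reached by feeding $p$ to the controller. Some fibre contains a compact connected set $\Gamma_h$ that meets two opposite faces. Pick $p_h^0\in\Gamma_h$. Choose the disturbance in the window so that $x^0$ reads $p_h^0$ followed by one zero.

For $p\in\prod_h\Gamma_h$, let $b_p=\sum_hz^{t_h}(p_h-p_h^0)$, and feed $x^0+b_p$ to the controller. By induction on $h$, its states at the times $t_h$ and $t_h+J$ do not depend on $p$. Its output depends on $p$ only during the intervals $[t_h,t_h+J)$. The disturbance $d^p$ that produces $x^0+b_p$ therefore equals $\Lambda b_p$ outside the windows. There it is uniformly bounded and has total mass $\tilde O(1)$.

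Inside a window the state is bounded. Applying (13) at its $J+1$ times bounds $d^p$ by $C(1+G^{-\tau}\bar d)$, where $\bar d$ is the maximum of $\|d^p\|$ over the earlier windows. The constant is independent of $G$ and $T$. For large $G$, induction gives a uniform bound. Thus $\|d^p\|_1=\tilde O(1)$.

Let $x^p$ be the response when $d^p$ is set to zero from time $T_1$ on. Then $x^p=x^0+b_p$ before $T_1$, and
$$\eta^p[j]:=x^p[T_1+j]=\tilde O(\beta_\tau(j)),\qquad j\ge0.\tag{15}$$

**Consequence of equal controller states.** Fix $\mathbf y\in\mathcal Y^q$. Let $\Psi(p)\in\mathbb R^{N'}$ list the controller states along $x^p$ at the times $y_1T,\dots,y_qT$, together with the $\nu$ moments
$$\sum_{j\ge0}j^\mu\eta_i^p[j],\qquad 1\le i\le n,\quad 0\le\mu<k_i .$$
Since $\mu<\tau$, these series converge uniformly in $p$ by (15). Hence $\Psi$ is continuous.

Suppose $\Psi(p)=\Psi(p')$, and let $k$ be one of the $q$ times. Modify the disturbance of $x^{p'}$ at the times $k,\dots,k+J$ so that the plant state follows $x^p$. By (13) and (15), the new disturbance values and the changes in the plant state are $\tilde O(T^{-1-\tau})$. The two controllers now apply the same inputs at these times. Subtracting the plant equations gives
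$$(\Lambda(x^{p'}-x^p))[k+j]=\tilde O(T^{-1-\tau}),\qquad1\le j\le J.\tag{16}$$

We have $x^{p'}-x^p=b_{p'}-b_p+z^{T_1}\eta$, where $\eta=\eta^{p'}-\eta^p$. We claim that $(\Lambda\eta)[t]=\tilde O(t^{-1-\tau})$. In the sum $\sum_{j\le t}c^{a_i}_{t-j}\eta_i[j]$, the terms with $j>t/2$ satisfy this bound by (15). For $j\le t/2$, Newton's formula and (1) give
$$c^{a_i}_{t-j}=\sum_{\mu<k_i}(-1)^\mu\binom j\mu c_t^{a_i+\mu}+O\big((j+1)^{k_i}t^{-1-a_i-k_i}\big).$$
As $a_i+k_i\ge\tau$, the remainder is $O((j+1)^{\tau-a_i}t^{-1-\tau})$, and it contributes $\tilde O(t^{-1-\tau})$. The moments of $\eta_i$ of order less than $k_i$ vanish. So the polynomial part contributes the negative of its sum over $j>t/2$, which is $\tilde O(t^{-1-a_i-\tau})$. This proves the claim.

Since $k-T_1$ is proportional to $T$, (16) now yields
$$\Psi(p)=\Psi(p')\ \Longrightarrow\ \sum_hH(y_iT-t_h)(p'_h-p_h)=\tilde O(T^{-1-\tau}),\qquad i=1,\dots,q.\tag{17}$$

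**Dimension count.** Rescale (17) and apply Lemma 4, with $\log\Xi=O(\log T)$. For each of the finitely many $\mathbf y$, only $O(\log T)$ windows are exceptional. For each pair $(\sigma,I)$ we can thus select a window $h$ that is exceptional for no $\mathbf y$. Let $p_{\sigma,I}\in I$ be the difference of two points of $\Gamma_h$ on opposite faces, so that $\|p_{\sigma,I}\|_\infty=1$. For each $\mathbf y$, all the vectors
$$\big(T^{1+\tau}H(y_iT-t_h)\,p_{\sigma,I}\big)_{i=1}^q$$
lie within $\tilde O(1)$ of one subspace of dimension at most $N'$.

Since $t_h-\sigma T=\tilde O(1)$, the binomial expansion of (14) gives, for $y\in\mathcal Y$,
$$T^{1+\tau}H(yT-t_h)\,p_{\sigma,I}=\sum_{\alpha\in\mathcal A}T^{\tau-\alpha}(y-\sigma)^{-1-\alpha}v_\alpha+\tilde O(1).$$
Here $v_\alpha$ is $E_\alpha p_{\sigma,I}$ plus a combination of the $E_{\alpha'}p_{\sigma,I}$ with $\alpha'<\alpha$, whose scalar coefficients are $\tilde O(1)$ and independent of $y$.

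After division by a power of $\log T$, Lemma 5 applies. Inverting the triangular relation between the $v_\alpha$ and the $E_\alpha p_{\sigma,I}$, we obtain $\boldsymbol\sigma\in\mathcal X^q$ and a subspace of dimension at most $N'$ that lies within $\tilde O(T^{-\delta})$ of $\iota_iEp_{\sigma_i,I}$ for all $i$ and $I$.

Let $T\to\infty$ along a sequence on which $\boldsymbol\sigma$ is constant and the subspaces and the vectors $p_{\sigma_i,I}$ converge. Let $V_i$ be the span, over all $I$, of the limits of $p_{\sigma_i,I}$. It meets every coordinate subspace of dimension $N+1$ nontrivially. Since every subspace has a coordinate complement, $V_i$ has codimension at most $N$. Therefore
$$\dim EV_i\ge\nu-N\ge N+1 .$$
The limiting subspace contains $EV_1\times\dots\times EV_q$. Hence $N'\ge q(N+1)=N'+1$, a contradiction. ∎
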